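\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\lc}{\lambda_{\rm cr}}

\begin{document}

\begin{center}
{\Large\bf A short derivation of the phases of the\\[4pt] deformed Gross-Witten-Wadia model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf ABSTRACT}
\medskip

We give a short proof of Russo's large $N$ phase diagram for the Gross-Witten-Wadia model with a determinant insertion, for all 't~Hooft couplings $\lambda>0$ and Veneziano parameters $\tau>0$. One integration by parts and the intermediate value theorem express the Wilson loop through the maximum of an explicit rational function of one variable. This formula yields the critical line, the eigenvalue densities in both phases and the third order of the transition in one version of the model, and the absence of a transition in the other. The proof starts from the finite $N$ integral, assumes nothing about the number of cuts and uses no contour integrals.

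\section{Introduction}

The Gross-Witten-Wadia (GWW) model \cite{GW,Wadia} is the standard example of a large $N$ phase transition. Russo and Tierz \cite{RT} deformed it by a determinant, and Russo \cite{Russo} solved the two versions
\be
Z^{A,B}=\int_{U(N)} dU\ \det\Big(\frac{2\pm(U+U^\dagger)}{4}\Big)^{N\tau}\,
e^{\frac N\lambda {\rm Tr}(U+U^\dagger)}\ ,
\label{Z}
\ee
where the upper sign defines model A and the lower sign model B. The map $U\to-U$ turns model A at coupling $\lambda$ into model B at coupling $-\lambda$. It is therefore enough to study model B for real $\lambda\neq0$.

The result to be proved is the following. Fix $\tau>0$, denote an eigenvalue by $e^{i\alpha}$, and put $[t]_+=\max(t,0)$ and
\be
x=\sin^2\frac\alpha2\ ,\qquad \gamma=\frac4\lambda\ ,\qquad
c_\pm=1+\tau\pm\sqrt{1+2\tau}\ ,\qquad \lc=\frac4{c_+}=\frac{4c_-}{\tau^2}\ .
\ee
As $N\to\infty$, the mean eigenvalue distribution of model B converges weakly to a density $\rho(\alpha)$. This density and the Wilson loop $W=\int\rho(\alpha)\cos\alpha\,d\alpha$ are as follows.

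\begin{itemize}
\item[(i)] For $0<\lambda\le\lc$ there are two cuts, which touch when $\lambda=\lc$, and
\be
\rho=\frac1{2\pi}\Big|\cot\frac\alpha2\Big|\sqrt{[(\gamma x-c_-)(c_+-\gamma x)]_+}\ ,\qquad
W=1-\frac\lambda4(1+2\tau)\ .
\label{weak}
\ee
\item[(ii)] For $\lambda>\lc$, and for $\lambda<0$, there is one cut, and
\be
\rho=\frac1{2\pi}\Big(\frac{\tau}{\sqrt{1-m}}-\gamma x\Big)\sqrt{\frac{[x-1+m]_+}{x}}\ ,\qquad
W=\frac{m(2-m)}\lambda-\tau\big(1-\sqrt{1-m}\big)\ ,
\label{strong}
\ee
where $m$ is the unique solution in $(0,1)$ of
\be
\frac{\tau}{\sqrt{1-m}}=1+\tau+\frac{\gamma m}2\ .
\label{m}
\ee
\item[(iii)] The free energy ${\cal F}=-\lim N^{-2}\ln\big(Z^B(\lambda)/Z^B(\infty)\big)$ exists and is real analytic in $\lambda$ for $\lambda\ne0,\lc$. In particular, model A has no transition at positive coupling. At $\lc$ the transition is of third order: ${\cal F}$ is $C^2$, $W$ is $C^1$, and $\partial_\lambda^2W$ jumps from $0$ to $\sqrt{1+2\tau}/\lc^2$.
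\end{itemize}

The one-cut solution and the critical line are due to \cite{RT}. The two-cut solution and the order of the transition are due to \cite{Russo}, following the Hermitian model of \cite{Cauchy}; a massive version was solved in \cite{ST}. In \cite{RT,Russo} one chooses a support and solves a singular integral equation for each phase. The normalization and the Wilson loop are found by integration, and the phases are then matched derivative by derivative.

Here the Wilson loop is determined first, at all couplings at once:
\be
W=1-\frac\lambda4\,(1+2\tau-\kappa)\ ,\qquad
\kappa=\sup_{u>[\gamma]_+}\frac{(u-\gamma)(u-c_-)(c_+-u)}{u}\ .
\label{main}
\ee
The transition can be read from this formula. The supremum is zero for $\gamma\ge c_+$, and it grows like $(c_+-\gamma)^2$ when $\gamma$ drops below $c_+$. We show that every limit point of the finite $N$ distributions obeys \eqref{main}, so there is no candidate saddle point whose normalization, positivity or dominance must be checked. Beyond elementary analysis we use Weyl's integration formula, the two-point function of a unitary ensemble and Stieltjes inversion. Each is stated where it is needed.

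Several ingredients are well known. Loop equations were applied to the one-plaquette model in \cite{PR,Friedan,WadiaSD}; for their rigorous use on limit points see \cite{CGM}. Constraining their unknown constants by positivity is the idea of the matrix bootstrap \cite{AK,Lin}, carried out analytically for Hermitian one-matrix models in \cite{KZ}. Square-root formulas for the density, such as \eqref{rho} below, are familiar from \cite{DKM}. In related unitary models, Voloshyn \cite{Vol} writes a derivative of the free energy as a critical value of a rational function, under a one-cut ansatz. Finally, for $\lambda>0$ the distribution of $x$ is a rescaled Wishart spectrum with a hard wall, computed in \cite{VMB}, and $\kappa$ is proportional to the pressure on the wall studied in \cite{CFLV}. None of these results is assumed here. What we add is the sign-change argument of \S2.2, which shows that the simplest positivity bound is an equality in every phase.

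Section 2 proves \eqref{main} and deduces the densities. Section 3 completes the proof of (i)--(iii) and then treats winding Wilson loops. Section 4 recovers the infrared fixed point found in \cite{Russo}.

\section{The matrix model at large $N$}

By Weyl's formula, the eigenvalues of model B have the joint density
\be
P\ \propto\ \prod_{j<k}|e^{i\alpha_j}-e^{i\alpha_k}|^2\,\prod_j e^{-NV(\alpha_j)}\ ,\qquad V=\gamma x-\tau\ln x\ .
\ee
Let $\mu_N$ be the mean eigenvalue distribution, an even probability measure on the circle. Let $K$ be the kernel of the orthogonal projection in $L^2(d\alpha)$ onto the span of $e^{ik\alpha}e^{-NV/2}$, $0\le k<N$. The one- and two-point functions of $P$ are $K(\alpha,\alpha)$ and $K(\alpha,\alpha)K(\theta,\theta)-|K(\alpha,\theta)|^2$ \cite[Ch.~5]{Forrester}. Since $\int K(\alpha,\alpha)\,d\alpha=\iint|K|^2=N$, every continuous function $\Phi$ satisfies
\be
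\Big|\Big\langle\frac1{N^2}\sum_{j,k}\Phi(\alpha_j,\alpha_k)\Big\rangle-\iint\Phi\,d\mu_N\,d\mu_N\Big|\le\frac2N\max|\Phi|\ .
\label{fact}
\ee

Let $\mu$ be any weak limit point of the $\mu_N$, and set
\be
W=\int\cos\alpha\,d\mu=1-2\int x\,d\mu\ ,\qquad G(z)=\int\frac{d\mu}{z-x}\ ,\qquad z\in\mathbb C\setminus[0,1]\ .
\ee
We shall find that there is only one possible $\mu$. By compactness, this proves that $\mu_N$ converges.

\subsection{The loop equation}

Take $f(\alpha)=\sin\alpha/(z-x)$. Because $f(0)=0$, the product $f(\alpha_j)P$ is a periodic $C^1$ function of $\alpha_j$. Thus $\sum_j\partial_{\alpha_j}\big(f(\alpha_j)P\big)$ has integral zero, which says that
\be
\Big\langle\frac1{N^2}\sum_{j,k}\Phi(\alpha_j,\alpha_k)\Big\rangle=\int fV'\,d\mu_N\ ,\qquad
\Phi(\alpha,\theta)=\frac{f(\alpha)-f(\theta)}2\,\cot\frac{\alpha-\theta}2\ ,
\ee
with $\Phi(\alpha,\alpha)=f'(\alpha)$. The function $\Phi$ is continuous, and so is
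\be
fV'=\frac{2(1-x)(\gamma x-\tau)}{z-x}=\frac{2(1-z)(\gamma z-\tau)}{z-x}+2\gamma(z+x-1)-2\tau\ .
\label{rhs}
\ee
Hence \eqref{fact} gives $\iint\Phi\,d\mu\,d\mu=\int fV'\,d\mu$.

As $\mu$ is even, only the part of $\Phi$ that is even in $\theta$ contributes. With $y=\sin^2\frac\theta2$ one has $\cot\frac{\alpha-\theta}2=\frac{\sin\alpha+\sin\theta}{2(x-y)}$, so this part is
\be
\frac1{x-y}\Big(\frac{x(1-x)}{z-x}-\frac{y(1-y)}{z-y}\Big)=1+\frac{z(1-z)}{(z-x)(z-y)}\ ,
\label{lhs}
\ee
the right side being valid also at $x=y$ by continuity. Equating the integrals of \eqref{rhs} and \eqref{lhs} gives
\be
2(\gamma z-\tau)G-zG^2=2\gamma-\frac{\kappa}{z-1}\ ,\qquad \kappa\equiv1+2\tau-\gamma(1-W)\ .
\label{loop}
\ee
Completing the square, we arrive at
\be
z(z-1)\,Y(z)^2=\kappa-H(\gamma z)\ ,
\label{square}
\ee
where
\be
Y(z)=\gamma-\frac\tau z-G(z)\ ,\qquad H(u)=\frac{(u-\gamma)(u-c_-)(c_+-u)}{u}\ .
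\ee
Here we used $(u-c_-)(c_+-u)=2u-(u-\tau)^2$. The constant $\kappa$ is the only unknown on the right of \eqref{square}.

\subsection{The Wilson loop as a maximum}

Restrict $z$ to the half-line $z>1$ if $\gamma>0$, and to the half-line $z<0$ if $\gamma<0$. In both cases $u=\gamma z$ ranges over $u>[\gamma]_+$. On this half-line $Y$ is real and $z(z-1)>0$, so \eqref{square} gives
\be
\kappa\ \ge\ \sup_{u>[\gamma]_+}H(u)\ ,
\label{bound}
\ee
with equality if $Y$ has a zero there. At the infinite end of the half-line $Y\to\gamma$. Now look at the finite end.

If $\gamma<0$, then $G<0$, so $Y>\gamma-\tau/z\to+\infty$ as $z\to0^-$. Thus $Y$ changes sign.

If $\gamma>0$, the supremum is at least $H(\gamma)=0$. So either $\kappa=0$, and \eqref{bound} is already an equality, or $\kappa>0$. In the second case \eqref{square} shows that $Y^2\to\infty$ as $z\to1^+$. Since $G>0$ we have $Y<\gamma$, and therefore $Y\to-\infty$. Again $Y$ changes sign.

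Hence \eqref{bound} is always an equality. This proves \eqref{main}.

\subsection{Eigenvalue distribution}

The measure $\mu$ has no atom at $x=1$, because $(z-1)Y\to0$ as $z\to1^+$ by \eqref{square}. If $p\ge0$ is its mass at $x=0$, then $zY\to-(\tau+p)$ as $z\to0^-$. But \eqref{square} gives $z^2Y^2\to\tau^2$, so $p=0$.

By Stieltjes inversion, the variable $x$ has density $\lim_{\epsilon\to0^+}\frac1\pi|{\rm Im}\,G(x+i\epsilon)|$ on any open interval where this limit is locally uniform. Now $2({\rm Im}\,Y)^2=|Y^2|-{\rm Re}\,Y^2$, and $Y^2$ is a real rational function without poles in $(0,1)$. So the density of $x$ on $(0,1)$ is $\frac1\pi\sqrt{[-Y^2(x)]_+}$. Each $x$ comes from two angles $\pm\alpha$ of equal weight, and $|dx/d\alpha|=\sqrt{x(1-x)}$. Therefore $d\mu=\rho\,d\alpha$, with
\be
\rho(\alpha)=\frac1{2\pi}\sqrt{\big[\kappa-H(\gamma x)\big]_+}\ .
\label{rho}
\ee
This determines $\mu$ and proves convergence. It remains to evaluate $\kappa$.

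\subsubsection{Two-cut phase ($0<\lambda\le\lc$)}

Here $\gamma\ge c_+$, so $H(u)<0$ for $u>\gamma$, and $\kappa=0$. Equations \eqref{rho} and \eqref{main} reduce to \eqref{weak}. The support is $c_-/\gamma\le x\le c_+/\gamma$. It consists of two arcs, which meet at $\alpha=\pi$ when $\gamma=c_+$. This proves (i).

\subsubsection{One-cut phase ($\lambda>\lc$ or $\lambda<0$)}

Here $\gamma<c_+$. In the range $u>[\gamma]_+$, the function $H$ is positive exactly between its zeros $\max(\gamma,c_-)$ and $c_+$. So $\kappa=H(v)>0$ at an interior maximum $v$. The monic cubic $u(\kappa-H(u))$ then has a double root at $v$. The product of its roots is $\gamma c_-c_+=\gamma\tau^2$, and hence
\be
\kappa u+(u-\gamma)(u-c_-)(u-c_+)=(u-v)^2\big(u-\gamma(1-m)\big)\ ,\qquad m\equiv1-\frac{\tau^2}{v^2}\ .
\label{cubic}
\ee
Setting $u=\gamma$ gives $\kappa=m(v-\gamma)^2$. So $0<m<1$ and $v=\tau/\sqrt{1-m}$. The coefficient of $u^2$ gives $v=1+\tau+\gamma m/2$, which is \eqref{m}. Substituting \eqref{cubic} in \eqref{rho}, and noting that $v>\gamma x$, we get the density in \eqref{strong}. Its support is the single arc $x\ge1-m$.

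To see that \eqref{m} determines $m$, write it as
\be
\frac\gamma2=\tau\,\frac{(1-m)^{-1/2}-1}{m}-\frac1m\ .
\ee
The first term is a power series in $m$ with positive coefficients. The right side therefore has positive derivative on $(0,1)$, and it runs from $-\infty$ to $+\infty$. Thus \eqref{m} has a unique solution $m(\gamma)\in(0,1)$, which is real analytic for all real $\gamma$.

\section{Wilson loops and the order of the transition}

\subsection{The Wilson loop in the one-cut phase}

The coefficient of $u$ in \eqref{cubic} gives $\kappa+\tau^2+2\gamma(1+\tau)=v^2+2\gamma v(1-m)$. Insert $\kappa=1+2\tau-\gamma(1-W)$ and use $v^2-(1+\tau)^2=\gamma m(v-\gamma m/4)$. The result is
\be
W=v(2-m)-\frac{\gamma m^2}4-1-2\tau=\frac{\gamma m(2-m)}4-\tau+\frac{\tau^2}{v}\ .
\label{W}
\ee
Since $\tau^2/v=\tau\sqrt{1-m}$, this completes the proof of (ii).

\subsection{Critical behavior}

At finite $N$, the derivative $2N^{-2}\partial_\gamma\ln Z^B=\int\cos\alpha\,d\mu_N$ lies in $[-1,1]$. By dominated convergence the free energy exists, and
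\be
{\cal F}=-\frac12\int_0^{4/\lambda}W\,d\gamma\ .
\label{F}
\ee
By \eqref{weak} and \eqref{W}, both $W$ and ${\cal F}$ are analytic for $\lambda\ne0,\lc$.

For $\gamma$ slightly below $c_+$, $\kappa$ is the maximum of $(u-\gamma)(c_+-u)(1-c_-/u)$ on $[\gamma,c_+]$. The product of the first two factors has maximum $\frac14(c_+-\gamma)^2$. The third factor is $1-c_-/c_++O(c_+-\gamma)$ throughout the interval. Thus
\be
\kappa=\frac{\sqrt{1+2\tau}}{2c_+}\,(c_+-\gamma)^2+O\big((c_+-\gamma)^3\big)\ .
\ee
By \eqref{main}, as $\lambda\to\lc^+$,
\be
W=1-\frac\lambda4(1+2\tau)+\frac{\sqrt{1+2\tau}}{2\lc^2}\,(\lambda-\lc)^2+O\big((\lambda-\lc)^3\big)\ .
\ee
This expansion may be differentiated, because \eqref{W} is analytic at $\gamma=c_+$. For $0<\lambda\le\lc$ only the first two terms are present. Hence $W$ is $C^1$, and $\partial^2_\lambda W$ jumps from $0$ to $\sqrt{1+2\tau}/\lc^2$. Since $\partial_\lambda{\cal F}=2W/\lambda^2$ by \eqref{F}, the first discontinuous derivative of ${\cal F}$ is the third. This proves (iii) and ends the proof of the main result.

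For $\lambda>0$, the derivation of \eqref{main} and \eqref{rho} also holds at $\tau=0$. There $H(u)=(u-\gamma)(2-u)$ and $\kappa=\frac14[2-\gamma]_+^2$. One recovers the GWW values $W=1-\lambda/4$ for $\lambda\le2$ and $W=1/\lambda$ for $\lambda\ge2$.

\subsection{Winding loops}

The loops $W_k=\int\cos k\alpha\,d\mu$ are linear combinations of the moments $M_n=\int x^nd\mu$, because $\cos k\alpha$ is a polynomial in $x$. Expanding \eqref{loop} at large $z$ gives all the moments, in both phases:
\be
2\gamma M_{n+1}=2\tau M_n+\sum_{j=0}^nM_jM_{n-j}-\kappa\ ,\qquad M_0=1\ .
\ee
Each $W_k$ is therefore a polynomial in $\lambda$, $\tau$ and $\kappa$. It is $C^1$ at $\lc$, and its second derivative jumps if $\partial_\kappa W_k\neq0$ there.

This is the case for every $k\ge1$. Differentiate \eqref{loop} with respect to $\kappa$, as a series in $1/z$. At $\gamma=c_+$, $\kappa=0$ one finds
\be
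\partial_\kappa G=-\frac1{2z(z-1)Y}=-\frac{1}{2c_+(z-1)\sqrt{(z-c_-/c_+)(z-1)}}
=-\frac1{2c_+}\int\frac{d\omega(x)}{(z-1)(z-x)}\ ,
\ee
where $\omega$ is the arcsine law on $[c_-/c_+,1]$. Partial fractions then give
\be
\partial_\kappa W_k=\frac1{2c_+}\int\frac{\cos k\alpha-(-1)^k}{1-x}\,d\omega(x)\ .
\ee
The integrand has constant sign and finitely many zeros, so the integral does not vanish.

\section{The $\beta$ function and its fixed point}

As in \cite{GW,Russo}, define a running coupling by $W(\lambda(a))=e^{-a^2\sigma}$, where $a$ is the lattice spacing and the string tension $\sigma>0$ is fixed. Wherever $0<W<1$,
\be
\beta=-a\frac{d\lambda}{da}=-\frac{2W\ln W}{\partial_\lambda W}\ .
\ee
In the two-cut phase $\partial_\lambda W=-(1+2\tau)/4$. In the one-cut phase we differentiate the last form of \eqref{W}, using $d(\tau^2/v)=-(1-m)\,dv$ and $2\,dv=m\,d\gamma+\gamma\,dm$. The terms in $dm$ cancel, leaving $dW=\frac14m^2d\gamma$, that is, $\partial_\lambda W=-m^2/\lambda^2$.

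Consider model B with $\tau>0$. As $\lambda$ goes from $0$ to $\infty$, $W$ decreases strictly from $1$ to $-\tau/(1+\tau)$, the value of \eqref{W} at $\gamma=0$, $v=1+\tau$. It therefore has exactly one positive zero $\lambda^*$. On $(0,\lambda^*)$ we have $\beta<0$, and $\beta\to0$ as $\lambda\to\lambda^*$. Moreover $\lambda(a)$ increases to $\lambda^*$ as $a\to\infty$. This is the infrared stable fixed point of \cite{Russo}. It is approached from below only, since the running coupling is not defined where $W<0$.

Finally, $\lambda^*<\lc$ exactly when $W(\lc)=1-(1+2\tau)/c_+$ is negative, that is, when $\tau>1+\sqrt2$. In that case $\lambda^*=4/(1+2\tau)$.

\end{document}
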